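# Optimal Convergence Rates in Input-Constrained Feedback-Based Optimization of Linear Systems without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based optimization (FBO) steers a plant to the minimizer of a steady-state problem that depends on an unmeasured disturbance. For stable linear plants, a model-based estimator is known to make FBO stable at every controller speed, but the closed loop is then no faster than the open-loop plant. We determine how fast it can be, for a known linear plant with invertible state matrix, constant disturbances, a smooth strongly convex cost, and inputs confined to a closed convex set. The global exponential rate of any controller is bounded through an eigenvector test on the recession cone of this set. The asymptotic rate is bounded through the same test on the tangent cone at the optimizer. Whenever the first bound is positive, an explicit Lipschitz controller comes arbitrarily close to both. It needs neither a non-resonance condition nor a step-size bound, and for stable plants it is globally exponentially stable for all gradient gains. The guarantees extend to reduced-model designs when the neglected dynamics are stable and fast enough, uniformly in the optimizer's time constant. A counterexample shows that the earlier design lacks this uniformity.

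## I. Introduction

Power grids and other networked systems must run near an economic optimum that depends on unmeasured loads and often lies on an actuator limit. *Feedback-based optimization* (FBO) finds this optimum by running a gradient method in closed loop with the plant [2]. Its standard stability theory asks the gradient method to be much slower than the plant [3].

There are two ways to avoid this requirement. One is to restrict the plant and cost, as in the dominance and monotonicity conditions of Bianchi and Dörfler [4], [5]. The other is to use a dynamic model. Designs based on output regulation include a stabilizing layer [6]–[8], but to our knowledge they do not keep the input in a general convex set at all times. Yousefi and Simpson-Porco [1] do enforce such a constraint. Their estimator-enhanced FBO (EE-FBO) is globally exponentially stable for every controller time constant, provided that the plant is stable, a non-resonance condition holds, and the step size is small.

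The rate of EE-FBO cannot exceed that of the open-loop plant. Pole placement does not settle the matter, since corrections around a saturated optimizer are one-sided. For a *fixed, known* cone of inputs, Brammer [9] characterized controllability by an eigenvector test, and Smirnov [10] characterized stabilizability by state feedback; see also [11], and [12] for active steady-state constraints in predictive control. In FBO, the state is not measured, the cone changes with the unknown disturbance, and the cone describes the input set only locally.

*Contributions:* For linear plants with invertible state matrix and the costs of [1], we strengthen the main theorem of [1] in three ways.

1. We bound the global and asymptotic rates of every feasible controller, and give a design that approaches both bounds when the global bound is positive (Section III). The asymptotic bound can be infinite even when constraints are active. For polyhedral input sets, one tuning serves all disturbances. For general sets, one tuning with $O(\log M)$ filter stages nearly matches, up to a chosen maximal rate and the estimator's rate, every input strategy with overshoot $M$.
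2. We remove the non-resonance condition and the step-size bound, and replace open-loop stability by a necessary and sufficient condition.
3. We show that the reduced-model result [1, Thm. 4.1] fails as stated, and prove the corresponding property for our design (Section IV).

Section V evaluates the bounds for the power system of [1].

Several ingredients are borrowed. The eigenvector test is that of [9], [10]. Driving a gradient flow by an estimated steady state is the idea of [1], and our disturbance model is the output-disturbance model of offset-free control [13]. Improving an input plan by a gradient flow comes from real-time predictive control [14], [15], and our prediction variable is a finite-dimensional analogue of Artstein's reduction [16]. The new step is to store the plan in a chain of first-order lags. This makes the closed loop an exact cascade, whose rate adjusts to the tangent cone without identifying it.

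## II. Background: Estimator-Enhanced FBO

The plant is
$$\dot x=Ax+Bu+Ew,\qquad y=Cx+Du+Qw,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the output $y$ is measured, and $w$ is an unknown constant. Throughout, $A$ is invertible. We set $\Pi_u=D-CA^{-1}B$ and $\Pi_w=Q-CA^{-1}E$. The goal is to reach the solution of
$$\min_{u\in\mathcal U}\ J(u):=f(u)+g(\Pi_uu+\Pi_ww)\tag{2}$$
while keeping $u(t)\in\mathcal U$.

**Assumption 2.1 (Costs and Constraints).** The set $\mathcal U$ is nonempty, closed and convex. The function $f$ is $\mu$-strongly convex with $\mu>0$, and $g$ is convex. Their gradients are Lipschitz with constants $\ell_f$ and $\ell_g$.

This assumption is in force from now on. Let $u^\star=u^\star(w)$ solve (2). By strong convexity it depends continuously on $w$. Put
$$x^\star=-A^{-1}(Bu^\star+Ew),\quad \ell=\ell_f+\ell_g\|\Pi_u\|^2,\quad \Phi(u,y)=\nabla f(u)+\Pi_u^{\mathsf T}\nabla g(y).$$
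We write $\tilde x=x-x^\star$, $\tilde u=u-u^\star$, and $P_S$ for the Euclidean projection onto $S$.

EE-FBO runs a Luenberger estimator for $(x,w)$, with output estimate $\hat y$, and sets
$$\tau\dot u=P_{\mathcal U}\big(u-\eta\Phi(u,\,y-\hat y+\Pi_uu+\Pi_w\hat w)\big)-u.\tag{3}$$

**Theorem 2.2 (Stability of EE-FBO [1, Thm. 3.2]).** Let $D=0$ and $Q=0$. Suppose that $A$ is Hurwitz, that $\left[\begin{smallmatrix}A&E\\C&0\end{smallmatrix}\right]$ has full column rank, that $0<\eta<2\mu/\ell^2$, and that the estimator is stable. Then the optimal equilibrium is globally exponentially stable for every $\tau>0$.

If the estimate is initially exact and $u(0)=u^\star$, then (3) holds the input constant and $\tilde x(t)=e^{At}\tilde x(0)$. Hence no tuning of EE-FBO guarantees a rate above
$$\rho_A:=\min\{-\operatorname{Re}\lambda:\lambda\in\operatorname{spec}A\}.$$

## III. Rate-Optimal Enhancement of FBO

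### A. Limits on the Rate of Any Controller

Two closed convex cones describe the available control authority. Large corrections are governed by the recession cone $\mathcal U_\infty=\{a:\mathcal U+a\subset\mathcal U\}$. Small corrections at $\xi\in\mathcal U$ are governed by the tangent cone $\mathcal T(\xi)=\operatorname{cl}\bigcup_{t>0}t(\mathcal U-\xi)$. We abbreviate $\mathcal T_w=\mathcal T(u^\star(w))$.

For a closed convex cone $K$, call an eigenvalue $\lambda$ *$K$-blocked* if $A^{\mathsf T}v=\lambda v$ for some $v\ne0$ such that either

- $\lambda$ and $v$ are real and $v^{\mathsf T}Ba\le0$ for all $a\in K$, or
- $v^{\mathsf T}Ba=0$ for all $a\in K$.

Let $\rho_c(K)$ be the minimum of $-\operatorname{Re}\lambda$ over the $K$-blocked eigenvalues. Let $\rho_o$ be the same minimum over the unobservable eigenvalues of $(A,C)$, with $\min\emptyset=+\infty$. Define
$$\rho_\infty=\min\{\rho_o,\rho_c(\mathcal U_\infty)\},\qquad \rho(w)=\min\{\rho_o,\rho_c(\mathcal T_w)\}.\tag{4}$$
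Since $\mathcal U_\infty\subset\mathcal T_w$, we have $\rho_A\le\rho_\infty\le\rho(w)$.

A *feasible controller* is any causal rule that generates a locally integrable, $\mathcal U$-valued input from $y$ and admits a closed-loop solution on $[0,\infty)$ for each $x(0)$. It may be nonlinear or time-varying, and it may depend on $w$.

**Theorem 3.1 (Rate Limits).** Fix $w$ and a feasible controller.

(i) If $\tilde x(t)=O(e^{-\beta t})$ for all solutions with $x(0)$ near $x^\star$, then $\beta\le\rho(w)$.

(ii) If, for some $M$, all solutions satisfy $|\tilde x(t)|+|\tilde u(t)|\le M(1+|x(0)|)e^{-\alpha t}$, then $\alpha\le\rho_\infty$.

*Proof of Theorem 3.1:* Let $Av=\lambda v$ and $Cv=0$, with $\operatorname{Re}v\neq0$. Take a solution starting at $x^\star$ and add a small multiple of $\operatorname{Re}(e^{\lambda t}v)$ to its state. This changes neither $u$ nor $y$, so it gives another solution. The difference must decay at the assumed rate, which is therefore at most $-\operatorname{Re}\lambda$.

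Now let $\lambda$ be $K$-blocked, with $|v|=1$ and $\operatorname{Re}v\ne0$. In both cases of the definition, $\operatorname{Re}(e^{-\lambda t}v^{\mathsf T}Ba)\le0$ for all $t$ and all $a\in K$. Choose a real $x_0$ with $\operatorname{Re}(v^{\mathsf T}x_0)=-1$, and let $\tilde x(0)=sx_0$ with $s>0$. Integrating the derivative of $\operatorname{Re}(e^{-\lambda t}v^{\mathsf T}\tilde x)$ gives
$$e^{-t\operatorname{Re}\lambda}|\tilde x(t)|\ge s-\|B\|\int_0^te^{-t'\operatorname{Re}\lambda}\operatorname{dist}(\tilde u(t'),K)\,dt'.\tag{5}$$
For $K=\mathcal T_w$ the integral vanishes, which proves (i).

For $K=\mathcal U_\infty$ and each $\kappa>0$, there is $c_\kappa$ such that
$$\operatorname{dist}(u-u^\star,K)\le\kappa|u-u^\star|+c_\kappa\qquad(u\in\mathcal U).$$
Otherwise some unbounded sequence in $\mathcal U$ would have a limit direction outside $\mathcal U_\infty$, whereas all such directions are recession directions [17, Thm. 8.2]. Insert this bound and the hypothesis of (ii) into (5). Divide by $s$, let $s\to\infty$, and then let $\kappa\to0$. This yields $M|x_0|e^{-(\alpha+\operatorname{Re}\lambda)t}\ge1$ for every $t$, so $\alpha\le-\operatorname{Re}\lambda$. ∎

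### B. Controller Design Based on the Full Plant Model

Fix $\delta>0$. By rescaling the real Jordan form, we choose state coordinates in which $A$ is block diagonal, the eigenvalues of each block $A_i$ share one real part $-\rho_i$, and
$$\big|\,p^{\mathsf T}A_ip+\rho_i|p|^2\big|\le\delta|p|^2\quad\text{for all }p.\tag{6}$$

With $\chi=x+A^{-1}Ew$ and $d=\Pi_ww$, the plant becomes
$$\dot\chi=A\chi+Bu,\qquad \dot d=0,\qquad y=C\chi+Du+d.$$
Put $\mathbf A=\operatorname{blkdiag}(A,0)$ and $\mathbf C=[\,C\ \ I\,]$. Because $A$ is invertible, the PBH test shows that $(\mathbf A,\mathbf C)$ and $(A,C)$ have the same unobservable eigenvalues. The estimator rate
$$\rho_L:=\min\{-\operatorname{Re}\lambda:\lambda\in\operatorname{spec}(\mathbf A+\mathbf L\mathbf C)\}$$
can therefore be made to exceed any number below $\rho_o$ by choice of $\mathbf L$.

Choose an integer $N\ge1$, constants $\eta,\tau,\gamma>0$, and $k>0$ with $-k\notin\operatorname{spec}A$. Let
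$$F=I+A/k,\qquad G_j=F^{j-1}B/k.$$
The *predictive* EE-FBO design (PE-FBO) is
$$
\begin{aligned}
\frac{d}{dt}\begin{bmatrix}\hat\chi\\ \hat d\end{bmatrix}&=\mathbf A\begin{bmatrix}\hat\chi\\ \hat d\end{bmatrix}+\begin{bmatrix}B\\0\end{bmatrix}u-\mathbf L(y-C\hat\chi-Du-\hat d),&&\text{(7a)}\\
\tau\dot r&=P_{\mathcal U}\big(r-\eta\Phi(r,\Pi_ur+\hat d)\big)-r,&&\text{(7b)}\\
z&=F^N(\hat\chi+A^{-1}Br)+\textstyle\sum_{j=1}^NG_j(\xi_j-r),&&\text{(7c)}\\
\dot\xi_j&=k(\xi_{j-1}-\xi_j)+\gamma\big(P_{\mathcal U}(\xi_j-G_j^{\mathsf T}z)-\xi_j\big),&&\text{(7d)}
\end{aligned}
$$
for $j=1,\dots,N$, with $\xi_0=r$ and $u=\xi_N$.

The flow (7b) seeks the optimal steady-state input. The vectors $\xi_N,\dots,\xi_1$ form an input plan, and $z$ is the Euler prediction of the state error at its end. In (7d), the first term shifts the plan toward the plant, and the second is a projected gradient step on $\frac12|z|^2$. The controller is globally Lipschitz, evaluates $N+1$ projections, and does not use $E$ or $Q$.

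### C. Stability and Rate Analysis

For a signal $s$ on an arbitrary finite interval $[0,t_1]$, write $\|s\|_b=\sup_te^{bt}|s(t)|$. We repeatedly use the comparison bound
$$\dot V\le-2aV+2\sqrt V\,|\phi|,\quad a>b\ge0\quad\Longrightarrow\quad\|\sqrt V\|_b\le\sqrt{V(0)}+\frac{\|\phi\|_b}{a-b}.\tag{8}$$
The analysis rests on three propositions, proved in the Appendix. Let $\theta=\eta\mu/(2+2\eta\ell)$ and $\tilde r=r-u^\star$.

**Proposition 3.2 (Gradient Flow with Any Step Size).** For each $\eta>0$ there is $c$, independent of $\tau,w,b,t_1$, such that (7b) satisfies $\|\tilde r\|_b\le c(|\tilde r(0)|+\|d-\hat d\|_b)$ whenever $0\le b\le\theta/\tau$.

**Proposition 3.3 (Projection Inequalities).** For $\xi\in\mathcal U$, let $\psi(\xi,a)=|a|^2-\operatorname{dist}(a,\mathcal U-\xi)^2$. Then
$$2a^{\mathsf T}\big(P_{\mathcal U}(\xi+a)-\xi\big)\ge\psi(\xi,a),\qquad |P_{\mathcal U_\infty}a|^2\le\psi(\xi,a)\le|P_{\mathcal T(\xi)}a|^2.\tag{9}$$
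Moreover, for each $w$ and $\kappa>0$ there is $s>0$ such that
$$\psi(\xi,a)\ge|P_{\mathcal T_w}a|^2-\kappa|a|^2\quad\text{if }\xi\in\mathcal U,\ |\xi-u^\star|\le s,\ |a|\le s.\tag{10}$$

**Proposition 3.4 (Rate of the Plan).** For a closed convex cone $K$, define
$$R_{N,\gamma}(K)=\min_{|p|=1}\Big\{-p^{\mathsf T}Ap+\frac\gamma2\sum_{j=1}^N|P_K(G_j^{\mathsf T}p)|^2\Big\}.\tag{11}$$
This quantity is nondecreasing in $N$, $\gamma$ and $K$, and
$$R_{N,\gamma}(K)\ge\rho_A-\delta,\qquad\sup_{N,\gamma}R_{N,\gamma}(K)\ge\rho_c(K)-\delta.$$

To state the main result, let $e=(\chi-\hat\chi,\,d-\hat d)$, $\tilde\xi_j=\xi_j-u^\star$, and $X=(\tilde x,e,\tilde r,\tilde\xi_1,\dots,\tilde\xi_N)$. Define
$$\alpha^*=\min\{\rho_L,k,R_{N,\gamma}(\mathcal U_\infty)\},\qquad\beta^*(w)=\min\{\rho_L,k,R_{N,\gamma}(\mathcal T_w)\}.$$

**Theorem 3.5 (Unconditional Stability and Rate Optimality of PE-FBO).** Let $A$ be invertible and let Assumption 2.1 hold. Suppose that $\alpha^*>0$. This is true for all $N,\gamma,k$ as above if $A$ is Hurwitz, $\delta<\rho_A$ and $\rho_L>0$. Then, for all $w$ and **all** $\eta,\tau>0$, the closed loop (1), (7) has the following properties.

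(i) Its unique equilibrium is $X=0$. If $r,\xi_1,\dots,\xi_N$ start in $\mathcal U$, then $u(t)\in\mathcal U$ for all $t\ge0$.

(ii) For each $\alpha\in(0,\alpha^*)$ there is $c$, independent of $w$ and $\tau$, such that every solution satisfies
$$|X(t)|\le c\,e^{-\min\{\alpha,\theta/\tau\}t}|X(0)|.$$

(iii) For each $\beta\in(0,\beta^*(w))$, such a bound holds with $\beta$ in place of $\alpha$ when $|X(0)|$ is small, and every solution is $O(e^{-\min\{\beta,\theta/\tau\}t})$.

Furthermore, whether or not $A$ is Hurwitz:

(iv) Let $0<\alpha<\rho_\infty$, and let $0<\beta<\rho(w)$ on a nonempty compact set $\mathcal W$. Then $\delta,k,\mathbf L$ can be chosen so that, for all large $N$ and $\gamma$, we have $\alpha^*>\alpha$ and $\beta^*(w)>\beta$ on $\mathcal W$.

(v) Let $\mathcal U$ be polyhedral, $0<\alpha<\rho_\infty$, and $\bar\beta,\kappa>0$. Then one tuning gives $\alpha^*>\alpha$ and $\beta^*(w)>\min\{\bar\beta,\rho(w)-\kappa\}$ for **every** $w$.

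*Proof of Theorem 3.5:* For use in Section IV, we add continuous signals $\nu_1$ and $\nu_2$ to the state and output equations of (1). Fix $0<\beta<\beta'$ and $0\le b\le\min\{\beta,\theta/\tau\}$. We claim that
$$\|X\|_b\le c\,\Gamma,\qquad\Gamma:=|X(0)|+\|\nu\|_b,\tag{12}$$
in each of two cases:

- (a) $\alpha^*\ge\beta'$;
- (b) $\beta^*(w)\ge\beta'$, and the solution stays in a neighborhood $\mathcal N_w$ of $X=0$ specified below.

Here $c$ denotes constants independent of $\tau,w,b,t_1$.

*Estimator and optimizer.* We have $\dot e=(\mathbf A+\mathbf L\mathbf C)e+(\nu_1,0)+\mathbf L\nu_2$ and $\rho_L>\beta$. Thus $\|e\|_b\le c\Gamma$. Proposition 3.2 then gives $\|\tilde r\|_b\le c\Gamma$.

*Feasibility.* Let $\sigma_j=\operatorname{dist}(\xi_j,\mathcal U)$. By variation of constants, $r(t)$ is an average of $r(0)$ and points of $\mathcal U$. Likewise, $\xi_j(t)$ is an average of $\xi_j(0)$, past values of $\xi_{j-1}$, and points of $\mathcal U$. Convexity of the distance gives $\sigma_0(t)\le e^{-t/\tau}\sigma_0(0)$ and
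$$\sigma_j(t)\le e^{-(k+\gamma)t}\sigma_j(0)+k\int_0^te^{-(k+\gamma)(t-t')}\sigma_{j-1}(t')\,dt'.$$
This proves the feasibility statement in (i). Since $\sigma_0\le|\tilde r|$ and $k>\beta$, it also gives $\|\sigma_j\|_b\le c\Gamma$.

*Prediction.* Define
$$\zeta=F^N\tilde x+\sum_{j=1}^NG_j\tilde\xi_j,\qquad h_j=P_{\mathcal U}(\xi_j-G_j^{\mathsf T}z)-\xi_j.$$
As $\tilde x=\chi+A^{-1}Bu^\star$, we have $|z-\zeta|\le c(|e|+|\tilde r|)$. The identity $F^jB-F^{j-1}B=AG_j$ gives
$$F^NB\tilde\xi_N+\sum_{j=1}^NF^{j-1}B(\tilde\xi_{j-1}-\tilde\xi_j)=B\tilde r+A\sum_{j=1}^NG_j\tilde\xi_j,$$
and therefore
$$\dot\zeta=A\zeta+\gamma\sum_{j=1}^NG_jh_j+B\tilde r+F^N\nu_1.\tag{13}$$
Put $a_j=-G_j^{\mathsf T}\zeta$ and $\xi_j'=P_{\mathcal U}\xi_j$. Projections are nonexpansive, so
$$h_j=P_{\mathcal U}(\xi_j'+a_j)-\xi_j'+o_j,\qquad|o_j|\le2\sigma_j+\|G_j\|\,|z-\zeta|.\tag{14}$$
In particular, $\|o_j\|_b\le c\Gamma$. Combining (9), (13) and (14),
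$$\zeta^{\mathsf T}\dot\zeta\le\zeta^{\mathsf T}A\zeta-\frac\gamma2\sum_{j=1}^N\psi(\xi_j',a_j)+|\zeta||\phi|,\qquad\|\phi\|_b\le c\Gamma.$$

In case (a), use (9) and then (11) with $p=-\zeta/|\zeta|$. The first two terms on the right sum to at most $-\beta'|\zeta|^2$.

In case (b), choose $\kappa>0$ with $\gamma\kappa\sum_j\|G_j\|^2\le\beta'-\beta$, and take $s$ from (10). Let $\mathcal N_w$ be the set where $|\tilde\xi_j|\le s$ and $|a_j|\le s$ for all $j$. There $|\xi_j'-u^\star|\le s$, so the same two terms sum to at most $-\frac12(\beta+\beta')|\zeta|^2$.

In both cases, (8) yields $\|\zeta\|_b\le c\Gamma$.

*Plan and plant.* By (14), $|h_j|\le|a_j|+|o_j|$, so $\|h_j\|_b\le c\Gamma$. Since
$$\dot{\tilde\xi}_j=-k\tilde\xi_j+k\tilde\xi_{j-1}+\gamma h_j,$$
induction on $j$ gives $\|\tilde\xi_j\|_b\le c\Gamma$. Finally, $\tilde x=F^{-N}(\zeta-\sum_jG_j\tilde\xi_j)$. This proves (12).

*Statements (i)–(iii).* Set $\nu=0$. The point $X=0$ is an equilibrium, because there $z=0$ and $u^\star=P_{\mathcal U}(u^\star-\eta\nabla J(u^\star))$. Case (a), with $(\beta,\beta')=(\alpha,\alpha^*)$ and $t_1\to\infty$, gives (ii) and hence uniqueness. By (ii), solutions starting near $0$ stay in $\mathcal N_w$, and all solutions do so eventually. Case (b) then gives (iii).

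*Statement (iv).* The function $\rho(\cdot)$ takes finitely many values. We can thus pick $\delta$ with $\alpha+\delta<\rho_\infty$ and $\beta+\delta<\rho(w)$ on $\mathcal W$. Choose $k$ and $\rho_L$ above $\max\{\alpha,\beta\}$.

By (9), (10) and homogeneity, $|P_{\mathcal T(\xi)}a|^2\ge|P_{\mathcal T_w}a|^2-\kappa|a|^2$ for all $a$ when $\xi\in\mathcal U$ is near $u^\star(w)$. Hence $w\mapsto R_{N,\gamma}(\mathcal T_w)$ is lower semicontinuous. The sets $\{w:R_{l,l}(\mathcal T_w)>\beta\}$, $l\in\mathbb N$, are therefore open. By Proposition 3.4 they increase and cover $\mathcal W$, so one of them contains $\mathcal W$. The same proposition gives $R_{l,l}(\mathcal U_\infty)>\alpha$ for large $l$. For such an $l$, any $N,\gamma\ge l$ will do.

*Statement (v).* Choose $\delta<\kappa$ with $\alpha+\delta<\rho_\infty$. Choose $k$ and $\rho_L$ above both $\alpha$ and $\min\{\bar\beta,\rho_o-\kappa\}$. A polyhedron has finitely many tangent cones, and it suffices to apply Proposition 3.4 to each of them and to $\mathcal U_\infty$. ∎

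Theorems 3.1 and 3.5 show that a feasible controller with a global exponential bound exists **if and only if** $\rho_\infty>0$. In that case, since $\tau$ may be arbitrarily small, $\rho_\infty$ and $\rho(w)$ are the **exact suprema** of the global and asymptotic rates.

If $\mathcal U$ is bounded, then $\rho_\infty=\rho_A$, and the gain in rate over Theorem 2.2 is asymptotic. This gain can be unlimited. For a minimal plant, $\rho(w)=\infty$ whenever $u^\star$ is interior. If, in addition, $A$ has no real eigenvalue and $\mathcal U$ has nonempty interior, then $\rho(w)=\infty$ for all $w$, even when every actuator is saturated.

### D. Controller Order vs. Performance Trade-Offs

Statement (v) does not extend to curved sets. Take $\dot x=-x+u_1$ and $y=(x,u+w)$, with cost $\frac12|u|^2+\frac12|u+w|^2$ and $\mathcal U$ the unit disk. For $w=-2(\cos\varphi,\sin\varphi)$ with $0<\varphi<\pi/2$, we have $u^\star=-w/2$ and $\rho(w)=\infty$. However, feasible inputs obey $\tilde u_1\le|\tilde u|\sin\varphi$. Integrating $\frac{d}{dt}(e^t\tilde x)=e^t\tilde u_1$ from $\tilde x(0)<0$ shows that a bound
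$$|\tilde x(t)|+|\tilde u(t)|\le Me^{-\beta t}|\tilde x(0)|\qquad(t\ge0)\tag{15}$$
with $\beta>1$ forces $M\ge(\beta-1)/\sin\varphi$. Since the constant in (12) is independent of $w$, no tuning has $\inf_\varphi\beta^*(w)>1$.

For general sets it is therefore natural to compare with input strategies of bounded overshoot $M$.

**Theorem 3.6 (One Tuning for All Constraints and Disturbances).** There is $c_0$, depending only on $A,B$ in the coordinates (6) and on $\delta,k$, with the following property. Let $M\ge2$, $N\ge c_0\log M$ and $\gamma\ge M^{c_0}$. Take any $\mathcal U,f,g$ satisfying Assumption 2.1, any $w$, and any $\beta\in(0,k]$. Suppose that for each $x(0)$ near $x^\star$, some $\mathcal U$-valued input achieves (15). Then
$$\beta^*(w)\ge\min\{\rho_L,\beta-4\delta\}.$$

The competing inputs may be chosen with exact knowledge of $x(0)$ and $w$. The proof starts from the duality between stabilization and weak observability, as in [18].

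*Proof of Theorem 3.6:* Let $K=\mathcal T_w$, $|p|=1$, and $\Delta=\max_{j\le N}|P_K(G_j^{\mathsf T}p)|$. We show that the expression minimized in (11) is at least $\beta-4\delta$. Fix $\kappa\in(0,1)$ with $(k+\|A\|)\kappa^2\le\delta$, and set $T=\delta^{-1}\log(3M/\kappa)$.

By scaling, (15) is achievable from every $\tilde x(0)$ with $\tilde u(t)\in K$. Take $\tilde x(0)$ to be the unit vector opposite to $e^{A^{\mathsf T}T}p$. Variation of constants for $p^{\mathsf T}\tilde x(T)$ gives
$$|e^{A^{\mathsf T}T}p|\le Me^{-\beta T}+\int_0^Tp^{\mathsf T}e^{At}B\tilde u(T-t)\,dt.$$
Expand
$$e^{At}B=k\sum_{j\ge0}e^{-kt}\frac{(kt)^j}{j!}G_{j+1}.$$
Since $\tilde u\in K$ and $|\tilde u|\le M$, the terms with $j<N$ contribute at most $Mk\Delta$ to the integrand. Using $1\le2^{j-N}$, the remaining terms contribute at most $M\|B\|2^{-N}e^{2k\|F\|T}$.

Let $p_s$ collect the components of $p$ in the blocks with $\rho_i<\beta-2\delta$. By (6), $|e^{A^{\mathsf T}T}p|\ge e^{-(\beta-\delta)T}|p_s|$. Hence
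$$|p_s|\le\frac\kappa3+MTe^{kT}\big(k\Delta+\|B\|2^{-N}e^{2k\|F\|T}\big).$$
As $T=O(\log M)$, the term containing $2^{-N}$ is at most $\kappa/3$ when $c_0$ is large.

If $|p_s|>\kappa$, then $\Delta\ge\kappa/(3MTke^{kT})$. For large $c_0$ this gives $\gamma\Delta^2/2\ge k+\|A\|$, so the expression in (11) is at least $k\ge\beta$. If $|p_s|\le\kappa$, then (6) gives
$$-p^{\mathsf T}Ap\ge(\beta-3\delta)(1-|p_s|^2)-\|A\||p_s|^2\ge\beta-4\delta.\qquad∎$$

## IV. Predictive FBO for Two-Timescale Systems

### A. Controller Design Based on a Reduced Plant Model

Now let the plant be
$$
\begin{aligned}
\dot x_1&=A_{11}x_1+A_{12}x_2+B_1u+E_1w,\\
\varepsilon\dot x_2&=A_{21}x_1+A_{22}x_2+B_2u+E_2w,\qquad y=C_1x_1+C_2x_2,
\end{aligned}\tag{16}
$$
with $A_{22}$ Hurwitz. Setting $\varepsilon=0$ gives a model of the form (1), with state $x_1$ and
$$\begin{bmatrix}A&B&E\\C&D&Q\end{bmatrix}=\begin{bmatrix}A_{11}&B_1&E_1\\C_1&0&0\end{bmatrix}-\begin{bmatrix}A_{12}\\C_2\end{bmatrix}A_{22}^{-1}\begin{bmatrix}A_{21}&B_2&E_2\end{bmatrix}.\tag{17}$$
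The two models have the same steady-state maps. We build (7) from (17).

For EE-FBO built from the reduced model, [1, Thm. 4.1] asserts that there is $\varepsilon^*>0$ such that stability holds for all $\varepsilon<\varepsilon^*$ and all $\tau>0$. The uniformity in $\tau$ can fail.

**Example 4.1 (Instability of Reduced-Model EE-FBO).** Let $\mathcal U=\mathbb R$, $f(u)=u^2/2$, $g(y)=27y^2/2$, and
$$\dot x_1=-x_1+w,\quad\varepsilon\dot x_{21}=-x_{21}+u,\quad\varepsilon\dot x_{22}=-x_{22}+x_{21},\quad y=x_1+x_{22}.$$
The reduced output is $x_1+u$, and $\Pi_u=\Pi_w=1$. All assumptions of [1, Thm. 4.1] hold. Fix any admissible $\eta$ and estimator gain, and take $\tau=\eta\varepsilon$. Since $\hat y=\hat x_1+u$, the controller (3) reads
$$\varepsilon\dot u=-u-27(x_{22}+x_1-\hat x_1+\hat w).$$
Multiply the closed-loop matrix by $\varepsilon$ and let $\varepsilon\to0$. The rows for $x_1,\hat x_1,\hat w$ vanish. The block for $(x_{21},x_{22},u)$ has characteristic polynomial $(s+1)^3+27$, which has the roots $\frac12\pm\frac{3\sqrt3}2i$. By continuity of eigenvalues, the loop is unstable for every sufficiently small $\varepsilon$.

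The cause is the term $\varepsilon A_{22}^{-1}B_2\dot u$, which is absent from [1, eq. (23)]. In PE-FBO this term has a bound independent of $\tau$.

### B. Stability Analysis

**Theorem 4.2 (Unconditional Stability of PE-FBO Based on a Reduced Model).** Let $A_{22}$ be Hurwitz. Suppose that (17) and the tuning satisfy the hypotheses of Theorem 3.5, with $\alpha^*>0$. Fix $\eta>0$, $\alpha\in(0,\alpha^*)$ and $0<\beta<\beta'$. Then there is $\varepsilon^*>0$ such that, for all $\varepsilon\in(0,\varepsilon^*)$, all $w$ and **all** $\tau>0$:

(i) The closed loop (16), (7) has a unique equilibrium, at which $u=u^\star$. It is globally exponentially stable with rate $\min\{\alpha,\theta/\tau\}$.

(ii) If $\beta^*(w)\ge\beta'$, every solution approaches this equilibrium as $O(e^{-\min\{\beta,\theta/\tau\}t})$.

*Proof of Theorem 4.2:* Let $e_2=x_2+A_{22}^{-1}(A_{21}x_1+B_2u+E_2w)$. Then $(x_1,y)$ obeys the reduced model with perturbation $\nu=(A_{12}e_2,C_2e_2)$, and
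$$\dot e_2=\varepsilon^{-1}A_{22}e_2+A_{22}^{-1}(A_{21}\dot x_1+B_2\dot u).$$
In particular, $(X,e_2)=0$ is an equilibrium. Since $\dot u=k(\tilde\xi_{N-1}-\tilde\xi_N)+\gamma h_N$, we have $|\dot x_1|+|\dot u|\le c(|X|+|e_2|)$, with $c$ independent of $\tau,w,\varepsilon$. As $A_{22}$ is Hurwitz, for small $\varepsilon$ and all $0\le b\le\max\{\alpha,\beta\}$,
$$\|e_2\|_b\le c|e_2(0)|+c\varepsilon\big(\|X\|_b+\|e_2\|_b\big).$$
For $b=\min\{\alpha,\theta/\tau\}$, case (a) of (12) gives $\|X\|_b\le c(|X(0)|+\|e_2\|_b)$. All these norms are finite because $t_1<\infty$. Below a threshold on $\varepsilon$ that is independent of $\tau,w,t_1$, the two inequalities imply
$$\|X\|_b+\|e_2\|_b\le c\big(|X(0)|+|e_2(0)|\big).$$
Letting $t_1\to\infty$ proves (i).

For (ii), restart the solution at a time after which $X$ remains in $\mathcal N_w$. Repeat the argument with $b=\min\{\beta,\theta/\tau\}$ and case (b) of (12). Its constant is also independent of $\tau$ and $w$, and we take $\varepsilon^*$ to be the smaller of the two thresholds. ∎

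## V. Application to Fast Frequency Control

The example in [1, Sec. V] is a single-area power system with two identical inverters, a symmetric cost, and a box $\mathcal U$. With the parameters given there, the transfer function from either inverter command to the frequency is
$$\frac{10s+1}{(0.3s+1)(263.083s^2+154.3083s+20)}.$$
The sum of the commands drives a minimal third-order subsystem, with poles at approximately $-0.193$, $-0.393$ and $-3.33$. Their difference drives a controllable but unobservable mode at $-10/3$. Thus $\rho_A\approx0.193\ \mathrm{s}^{-1}$ and $\rho_o=10/3\ \mathrm{s}^{-1}$. By symmetry $u_1^\star=u_2^\star$, which leaves two cases.

If the inverters are unsaturated at the optimum, then $\mathcal T_w=\mathbb R^2$ and no eigenvalue is blocked. Hence $\rho(w)=10/3\ \mathrm{s}^{-1}$, about 17 times the limit for EE-FBO.

If both are saturated, then $\mathcal T_w=\pm\mathbb R^2_{\ge0}$. The left eigenvector $v$ of the slowest mode has $B^{\mathsf T}v$ parallel to $(1,1)$, so that mode is blocked. Hence $\rho(w)=\rho_A$, and no feasible controller has a better rate than the open-loop plant.

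By Theorem 3.5(v), one PE-FBO tuning comes within any prescribed margin of both limits, without being told which case applies.

## VI. Conclusion

For linear plants with invertible state matrix, constant disturbances and the costs of Assumption 2.1, globally exponentially convergent FBO under hard input constraints is possible exactly when $\rho_\infty>0$. The suprema of the global and asymptotic rates are then $\rho_\infty$ and $\rho(w)$. An estimator and two projected gradient flows approach both, and stability holds for every optimizer time constant, also in the presence of sufficiently fast stable unmodelled dynamics. Plants with integrators, state constraints, and errors in the steady-state gain are not covered and are natural next problems.

## References

[1] N. Yousefi and J. W. Simpson-Porco, "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903, Nov. 2025.

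[2] A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annu. Rev. Control*, vol. 57, 2024.

[3] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," *Eur. J. Control*, 2025.

[5] M. Bianchi and F. Dörfler, "Online feedback optimization for monotone systems without timescale separation," arXiv:2506.16564.

[6] L. S. P. Lawrence, J. W. Simpson-Porco, and E. Mallada, "Linear-convex optimal steady-state control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] G. Bianchin and B. Van Scoy, "Feedback optimization of dynamical systems in time-varying environments: An internal model principle approach," arXiv:2508.03503.

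[8] W. He, L. Wang, J. Fang, Z. Wu, and H. Su, "Optimal steady-state regulation of nonlinear systems: A feedback optimization approach," arXiv:2610.34360.

[9] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, 1972.

[10] G. V. Smirnov, "Stabilization by constrained controls," *SIAM J. Control Optim.*, vol. 34, 1996.

[11] M. I. Krastanov and V. M. Veliov, "On the stabilizability of control constrained linear systems," in *Numerical Methods and Applications*. Springer, 2003.

[12] C. V. Rao and J. B. Rawlings, "Steady states and constraints in model predictive control," *AIChE J.*, vol. 45, 1999.

[13] K. R. Muske and T. A. Badgwell, "Disturbance modeling for offset-free linear model predictive control," *J. Process Control*, vol. 12, 2002.

[14] D. DeHaan and M. Guay, "A real-time framework for model-predictive control of continuous-time nonlinear systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

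[15] M. M. Nicotra, D. Liao-McPherson, and I. V. Kolmanovsky, "Embedding constrained model predictive control in a continuous-time dynamic feedback," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[16] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[18] E. Trélat, G. Wang, and Y. Xu, "Characterization by observability inequalities of controllability and stabilization properties," *Pure Appl. Anal.*, vol. 2, 2020.

[19] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *J. Optim. Theory Appl.*, vol. 119, 2003.

[20] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

## Appendix: Proofs

*Proof of Proposition 3.2:* We use a Lyapunov function that is classical for this flow; see [19]. Let
$$V=|\tilde r|^2+2\eta\big(J(r)-J(u^\star)-\nabla J(u^\star)^{\mathsf T}\tilde r\big),$$
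so that $|\tilde r|^2\le V\le(1+\eta\ell)|\tilde r|^2$. Put $q=P_{\mathcal U}(r-\eta\nabla J(r))-r$ and $h=\eta(\nabla J(r)-\nabla J(u^\star))$.

The projection inequality gives $(q+\eta\nabla J(r))^{\mathsf T}(q+\tilde r)\le0$. Optimality of $u^\star$ gives $\nabla J(u^\star)^{\mathsf T}(q+\tilde r)\ge0$. Hence $(q+h)^{\mathsf T}(q+\tilde r)\le0$, and so
$$q^{\mathsf T}(\tilde r+h)\le-h^{\mathsf T}\tilde r\le-\eta\mu|\tilde r|^2.$$
Now $\nabla V=2(\tilde r+h)$ and $|\tau\dot r-q|\le\eta\ell_g\|\Pi_u\||d-\hat d|$. It follows that
$$\tau\dot V\le-4\theta V+2c\sqrt V\,|d-\hat d|.$$
Apply (8) with $a=2\theta/\tau$, noting that $\tau(a-b)\ge\theta$. ∎

*Proof of Proposition 3.3:* The vector $v=P_{\mathcal U}(\xi+a)-\xi$ is the projection of $a$ onto $\mathcal U-\xi$. Thus $\psi(\xi,a)=2a^{\mathsf T}v-|v|^2\le2a^{\mathsf T}v$. For a closed convex cone $K$, we have $|P_Ka|^2=|a|^2-\operatorname{dist}(a,K)^2$. The rest of (9) follows from $\mathcal U_\infty\subset\mathcal U-\xi\subset\mathcal T(\xi)$.

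For (10), assume $\kappa\le1$. The sets $t(\mathcal U-u^\star)$ increase with $t$, and their union is dense in $\mathcal T_w$. By compactness there is one $t$ such that every vector of $\mathcal T_w$ with norm at most $1$ lies within $\kappa/6$ of $t(\mathcal U-u^\star)$. Set $s=\kappa/(6t)$.

Given $\xi$ and $a\neq0$ as in (10), choose $u'\in\mathcal U$ with $\big|t(u'-u^\star)-P_{\mathcal T_w}a/|a|\big|\le\kappa/6$. Since $t|a|\le1$, the vector $v'=t|a|(u'-\xi)$ lies in $\mathcal U-\xi$. It satisfies $|v'-P_{\mathcal T_w}a|\le\kappa|a|/3$. Therefore
$$\operatorname{dist}(a,\mathcal U-\xi)^2\le\big(\operatorname{dist}(a,\mathcal T_w)+\kappa|a|/3\big)^2\le\operatorname{dist}(a,\mathcal T_w)^2+\kappa|a|^2.\qquad∎$$

*Proof of Proposition 3.4:* Monotonicity follows from (11) and the formula for $|P_Ka|^2$ above. The first bound follows from (6).

For the second bound, we may assume that $R:=\sup_{N,\gamma}R_{N,\gamma}(K)$ is finite. Let $p_l$ attain $R_{l,l}(K)$, and let $p$ be a limit point of $(p_l)$. Then $|p|=1$ and $-p^{\mathsf T}Ap\le R$. Also
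$$\sum_{j\le l}|P_K(G_j^{\mathsf T}p_l)|^2\le2(R+\|A\|)/l.$$
Hence $P_K(G_j^{\mathsf T}p)=0$ for every $j$, which means that $p$ belongs to
$$S=\{v\in\mathbb R^n:\ v^{\mathsf T}F^jBa\le0\ \text{ for all }j\ge0,\ a\in K\}.$$
This closed convex cone is invariant under $F^{\mathsf T}$. The subspaces $S_0=S\cap(-S)$ and $S_1=S-S$ are thus invariant under $A^{\mathsf T}$. We claim that every eigenvalue of $A^{\mathsf T}$ on $S_1$ has real part at most $-\rho_c(K)$.

An eigenvector in $S_0+iS_0$ satisfies $v^{\mathsf T}Ba=0$ on $K$. So every eigenvalue on $S_0$ is $K$-blocked.

If $S_1\ne S_0$, the image of $S$ in $S_1/S_0$ is a closed, pointed convex cone with nonempty interior. A linear map preserving such a cone has its spectral radius as an eigenvalue, with an eigenvector in the cone [20, Ch. 1, Thm. 3.2]. Apply this to the map induced by $F^{\mathsf T}$, and write its spectral radius as $1+\lambda/k$. We obtain $v\in S\setminus S_0$ with $v_0:=(A^{\mathsf T}-\lambda I)v\in S_0$. Every eigenvalue $\lambda'$ of $A^{\mathsf T}$ on the quotient satisfies $|1+\lambda'/k|\le1+\lambda/k$, and hence $\operatorname{Re}\lambda'\le\lambda$.

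It remains to see that $\lambda$ is $K$-blocked. This is already known if $\lambda$ is an eigenvalue on $S_0$. Otherwise, solve $(A^{\mathsf T}-\lambda I)v_1=v_0$ with $v_1\in S_0$. Then $v-v_1$ is a real eigenvector lying in $S$, so $\lambda$ is again $K$-blocked. This proves the claim.

Since $0\ne p\in S_1$, the number $\rho_c(K)$ is finite, and $p$ has no component in the blocks with $\rho_i<\rho_c(K)$. By (6),
$$R\ge-p^{\mathsf T}Ap\ge\rho_c(K)-\delta.\qquad∎$$
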